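# A Dichotomy between Network Flows and Linear Programming for Anisotropic TV-L1 Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we classify anisotropic TV-L1 deblurring according to its blur kernel, which is fixed, nonnegative, rational and finitely supported. Suppose that the kernel has at least three nonzero entries and that the regularization parameter exceeds an explicit threshold. The threshold is at most 1/2, and it is zero for uniform horizontal, vertical or diagonal motion blur. We prove that high-accuracy deblurring is then as hard as dense linear programming, under a reduction of nearly linear size. Every rational polytope is, up to translation, a coordinate projection of a set of minimizers. Moreover, the double primal-dual algorithm can need exponentially many iterations to determine one pixel, even with exact subproblems. If the kernel has at most two nonzero entries, the dual is a generalized flow problem and this universality fails.

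## 1. Introduction

Removing blur from an image is a basic task in photography, microscopy and medical imaging. When the data contain outliers, a standard model is

$$\min_u F(u):=\|Au-f\|_1+\lambda\|Du\|_1, \tag{1}$$

where $f$ is the observed image, $A$ is a blur with kernel $K$, $\lambda>0$, and $\|Du\|_1$ is the anisotropic total variation (TV). The model is usually treated as a saddle point problem, for example by the method of Chambolle and Pock [1]. Rasch and Chambolle [2] allowed errors in its proximal steps, and Wang and He [3] extrapolated both variables. Fang and Chen [4] combined these two ideas and tested the resulting algorithm on (1) with motion blur. The $O(1/N)$ gap estimates for such methods give a cost that is polynomial in the inverse accuracy.

Without blur, much more is possible. Problem (1) and the proximal problem of anisotropic TV can then be solved exactly by minimum cuts [5,6]; see [7] for related graph algorithms. Recently, Li and Wang [8] used polyhedral structure to solve such proximal problems at a linear rate. This raises a question about (1) itself. Does a small, fixed blur leave enough structure for a comparably fast, accurate method?

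The closest hardness results concern other problems. Itai [9] and Ding, Kyng and Zhang [10] reduced linear programming to two-commodity flow. Průša and Werner [11,12] reduced it to relaxations of labeling problems, and our universality statement is modeled on theirs. Kyng and Zhang [13] proved hardness for linear systems arising from isotropic TV on general graphs. These reductions choose the graph or its weights. In (1), the grid, the kernel and all weights are prescribed, and only the image $f$ is free.

Motivated by this question, we prove the following results for nonnegative rational kernels of finite support. A nonzero entry of a kernel is called a *tap*.

1. Let $K$ have at least three taps, and let $\lambda$ exceed the threshold in Definition 2.2. A system of $n$ inequalities in $n$ unknowns in $[-1,1]$, with coefficients $0,\pm1$, is encoded by an image of $O(n^2)$ pixels with values $O(n^4)$. Accuracy is preserved up to a constant factor (Theorem 3.1). Hardness of dense linear programming and universality for polytopes follow (Corollary 3.1).
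2. With at most two taps, universality fails for every $\lambda$. With one tap or two equal taps, a known doubling technique [14] reduces (1) to one minimum-cost flow (Theorem 3.2, stated for periodic boundaries).
3. Under the assumptions of item 1, the error-free double primal-dual iteration can need $2^{\Omega(n)}$ steps to determine one pixel of an image of side $O(n)$ (Theorem 4.1).

Thus, for every $\lambda>0$, uniform horizontal motion over two pixels gives a flow problem, while motion over three pixels already gives general linear programming. The hardness results concern worst-case data.

The idea is that TV is linear on increasing images, and that the blur nearly annihilates an oscillating pattern of residual signs. Together these facts make $F$ constant on a large polyhedron, whose inequalities can be switched on individually through $f$. The reduction is organized as follows.

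**Algorithm 1** Solving $Gx\le b$ by one deblurring problem

Step 1: Lay out $Gx\le b$ on a planar array of cells, using the tiles of Lemma 3.3.

Step 2: Convert the array into an image $f$ by Lemma 3.2.

Step 3: Compute an approximate minimizer $u$ of (1).

Step 4: Read each $x_j$ from one pixel of $u$.

## 2. Preliminaries

**Definition 2.1** A *kernel* is a finitely supported function $K:\mathbb Z^2\to\mathbb Q_{\ge0}$ with sum 1. We write

$$(Au)(i,j)=\sum_{a,b}K(a,b)\,u(i+a,j+b),\qquad \widehat K(\xi,\eta)=\sum_{a,b}K(a,b)e^{\mathrm i(a\xi+b\eta)}.$$

Here $i$ numbers the columns and $j$ increases upward. The operator $D=(D_1,D_2)$ consists of the forward differences in $i$ and $j$, and $\|Du\|_1=\|D_1u\|_1+\|D_2u\|_1$. The pixels that enter $(Au)(v)$ form the *stencil* at $v$.

Images are square, with periodic, reflecting or zero boundary conditions. Our hard instances vanish near the boundary, so this choice does not affect them.

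**Definition 2.2** The pair $(K,\lambda)$ satisfies *condition (K)* if one of the following holds, possibly after transposing $K$.

- **(K1)** The taps meet at least three columns, and $2\lambda>\min\{|\widehat K(0,\pi)|,|\widehat K(\pi,\pi)|\}$.
- **(K2)** The taps are three or four corners of an axis-parallel rectangle, and $2\lambda>|\widehat K(0,\pi)|$.
- **(K3)** $K$ is uniform on a rectangle with at least three columns, or on a diagonal segment of at least three pixels, and $\lambda>0$.

Since $|\widehat K|\le1$, every kernel with at least three taps satisfies (K) when $\lambda>1/2$. Whenever (K) is assumed, the constants $C$, $c$ and those in $O(\cdot)$ depend only on $K$ and $\lambda$.

We now fix coordinates. Put $t=j+\epsilon i$, where $\epsilon\in\{0,1\}$ is chosen as follows.

- In (K1), the minimum is attained at $(\epsilon\pi,\pi)$.
- For a diagonal segment, reflect it so that $i+j$ is constant on it, and take $\epsilon=1$.
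- In the remaining cases, take $\epsilon=0$.

Pixels and kernels are written in the coordinates $(i,t)$, and a *row* has constant $t$. A vertical edge joins $(i,t)$ to $(i,t+1)$. A horizontal edge joins $(i,t)$ to $(i+1,t+\epsilon)$.

Translating $K$ only translates $f$, so we take the bounding box of its taps to be $[0,L]\times[0,L']$. In (K2) we reflect $K$ so that $(0,0)$, $(L,0)$ and $(0,L')$ are taps.

In (K1) and (K2), put $g_K=\sum K(a,b)(-1)^b$ and $\gamma=|g_K|$. Let $\sigma_i\equiv1$ if $g_K>0$, and $\sigma_i\equiv-1$ otherwise. In (K3), put $\gamma=0$ and let $\sigma$ have period $L+1$ and mean zero. Its values are $\pm1$, except that $\sigma_i=0$ at the multiples of $L+1$ when $L+1$ is odd. In all cases,

$$A^T[\sigma_i(-1)^t]=\gamma(-1)^t,\qquad 0\le\gamma\le1,\qquad \gamma<2\lambda. \tag{2}$$

Let $\kappa_a=\sum_bK(a,b)$, and define

$$V=\Big\{X:\mathbb Z\to\mathbb R\ \Big|\ \sum_{a=0}^L\kappa_aX(i+a)=0\text{ for all }i\Big\}. \tag{3}$$

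Since $\kappa_0,\kappa_L>0$, any $L$ consecutive values are coordinates on $V$. Let $h\in V$ be the rational sequence with $h(0)=1$ and $h(a)=0$ for $0<a<L$.

Set $H=2L'+4$. Set $B=3(L+1)$ in (K3), and $B=3L$ otherwise. A *stripe* consists of the columns $\nu B\le i<(\nu+1)B$. A *cell* is the part of a stripe with $\mu H\le t<(\mu+1)H$. We number its rows $0,\dots,H-1$ and call rows $L'+1$ and $L'+2$ its *middle rows*.

**Definition 2.3** A *cell system* has one unknown $X_S\in V$ for each cell $S$ of a rectangular array. Its constraints are of four types.

- **(E)** $X_S=X_{S'}$, where $S$ and $S'$ share a side.
- **(Z)** $X_S=0$.
- **(I)** $X_S(i)\le X_{S'}(i)+\beta$, where $S'$ is directly above $S$ and $i$ is one of their columns.
- **(T)** This type is used only in (K2). At a corner of four cells, let $(i,t)$ be the lower left pixel of the upper right cell. The taps of the stencil at $(i-L,t-L')$ lie in distinct cells $S(a,b)$. The constraint is
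$$\sigma_0(-1)^{L'+1}\sum_{a,b}K(a,b)X_{S(a,b)}(i-L+a)\ge0.$$

Each side carries at most one constraint (E) or (I). A (Z)-cell is connected to other cells only by (E) with a left or right neighbor. Violations are measured on the columns of the cells involved.

**Lemma 2.1** [15] For every matrix $M$ there is a constant $C_M$ such that

$$\operatorname{dist}\big(z,\{z':Mz'\le g\}\big)\le C_M\|(Mz-g)_+\|_1$$

for all $z$ and $g$ for which the set is nonempty.

We use two consequences. An inequality implied by a fixed homogeneous system is violated by at most a constant times the total violation of that system. Also, a solvable system with a fixed matrix has a solution of norm $O(\|g\|)$.

## 3. Complexity Analysis

Condition (K) is assumed up to and including Corollary 3.1. Fix an integer $\rho$ that exceeds by at least 2 the diameter of $[0,L]\times[0,L']$ in both coordinate systems.

Let $\Omega$ be a rectangle in the coordinates $(i,t)$, lying within distance $O(N)$ of the origin. Call $g:\mathbb Z^2\to[0,\infty)$ *admissible* if

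- $Dg\ge0$;
- $D_1g$ vanishes outside the columns that meet $\Omega$;
- $D_2g$ vanishes except at pixels of $\Omega$ with $t$ odd.

**Lemma 3.1** There are an image domain of side $O(N)$, a square $Q$ containing the $\rho$-neighborhood of $\Omega$, and fields $y$ and $p=(p_1,p_2)$ with entries in $[-1,1]$, with the following properties. The square $Q$ and the supports of $y,p$ stay away from the boundary, and

$$A^Ty+\lambda D^Tp=0. \tag{4}$$

On $\Omega$,

$$y=\sigma_i(-1)^{t+1},\qquad p_1=1,\qquad p_2=\begin{cases}1,&t\text{ odd},\\ 1-\gamma/\lambda,&t\text{ even}.\end{cases} \tag{5}$$

Finally, $p\,Du=|Du|$ entrywise whenever $u=g\mathbf 1_Q$ with $g$ admissible.

**Proof.** We first cut off the oscillating pattern. Let $\Omega_1$ be a finite union of vertical segments, at most one per column, that contains the $\rho$-neighborhood of $\Omega$. Extend each segment by at most one pixel at each end, so that $\sigma_i(-1)^t\ge0$ at both ends.

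Put $\delta=\min\{1/2,\lambda-\gamma/2\}>0$. Choose $\chi:\mathbb Z^2\to[0,1]$ that equals 1 within distance $\rho$ of $\Omega_1$, varies by at most $\delta$ over distance $\rho$, and vanishes beyond distance $O(\rho/\delta)$ from $\Omega_1$. Let $\Omega_2$ be the $\rho$-neighborhood of its support, and define

$$Y=\Big(\frac\gamma2+\delta\,\mathbf 1_{\Omega_1^c}+\frac12\chi\,\sigma_i(-1)^t\Big)\mathbf 1_{\Omega_2}.$$

We claim that

$$|D_2^TY|\le1,\qquad 0\le A^TY\le2\lambda. \tag{6}$$

At the ends of the segments of $\Omega_1$, the vertical difference of $Y$ has modulus $\big||\sigma_i|-\delta\big|\le1$. Across the boundary of $\Omega_2$ its modulus is $\gamma/2+\delta\le1$. Elsewhere its modulus is at most the mean of two values of $\chi$. This proves the first bound.

For the second bound, consider the pixels that enter $(A^TY)(v)$.

- If they meet $\Omega_1$, then $\chi=1$ on all of them, and (2) gives $(A^TY)(v)\in[0,\gamma+\delta]$.
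- If they miss $\Omega_1$ but meet the support of $\chi$, they lie in $\Omega_2$. Then $(A^TY)(v)$ is within $\delta/2$ of $\gamma/2+\delta+\chi(v)\gamma(-1)^t/2$.
- Otherwise, $(A^TY)(v)\in[0,\gamma/2+\delta]$.

Since $\gamma+2\delta\le2\lambda$, claim (6) follows.

Next we cut off the constant field $(1,1)$, using the original coordinates $(i,j)$. Choose an integer $R=O(N)$ with $R\ge\max\{2\lambda,2\rho\}$, such that $[-R,R]^2$ contains the $\rho$-neighborhood of $\Omega_2$. Let $\varphi,\psi$ be the piecewise linear functions that vanish outside $(-7R,7R)$ and interpolate the values

$$\varphi=1\text{ on }[-6R,2R],\qquad \varphi=-1\text{ on }[4R,6R],\qquad \psi=1\text{ on }[-6R,6R].$$

Put $\Phi(i,j)=(\varphi(i)\psi(j),\psi(i)\varphi(j))$ and

$$y=D_2^TY-\lambda D^T\Phi,\qquad p=A^T\Phi-\lambda^{-1}(0,A^TY).$$

Take $Q=[-5R,5R]^2$ and the image domain $[-9R,9R]^2$.

Equation (4) holds because convolutions commute. We have $|\lambda D^T\Phi|\le2\lambda/R\le1$. On $[-R,R]^2$ we have $D^T\Phi=0$ and $A^T\Phi=(1,1)$. Hence (6) shows that all entries of $y$ and $p$ lie in $[-1,1]$, and (2) gives (5).

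If $g$ is admissible, it increases inside $Q$ only along edges where $p=1$. The image $g\mathbf 1_Q$ jumps up at the left and bottom sides of $Q$, where $p=1$. It jumps down at the other two sides, where $p=-1$. ∎

For any data $f$, put $F_0=-\langle y,f\rangle$. By (4),

$$F(u)-F_0=\sum\big(|Au-f|-y\,(Au-f)\big)+\lambda\sum\big(|Du|-p\,Du\big), \tag{7}$$

and every summand is nonnegative.

**Lemma 3.2** Consider a cell system on the array $1\le\nu,\mu\le N$, and a positive integer $U$ that bounds all $|\beta|$. In $O(N^2)$ arithmetic operations one can construct images $\bar u,f$ of side $O(N)$, with entries $O(UN^3)$, that have the following properties. For an image $u$, let $X_S\in V$ agree with $u-\bar u$ at the first $L$ pixels of the lower middle row of $S$.

(i) For every $u$, the total violation of the cell system by $(X_S)$ is at most $C(F(u)-F_0)$.

(ii) Every solution with $|X_S|\le U$ on the columns of each $S$ arises from an image $u$ with $F(u)=F_0$.

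**Proof.** Apply Lemma 3.1 to the $\rho$-neighborhood $\Omega$ of the array.

*The background.* Cut each of the stripes $\nu=1,\dots,N$ at the top and bottom of every (Z)-cell. Number its pieces upward by $\zeta\in\{0,\dots,2N\}$. Let $\iota\in\{0,\dots,B-1\}$ be the position of a column in its stripe, except that $\iota=0$ throughout a (Z)-cell.

Assign an increment to each vertical edge inside a piece:

- $\beta$ if it is the edge of an (I)-constraint;
- $0$ if it crosses an (E)-side or crosses no side of a cell of the array;
- $2U$ otherwise.

Let $\vartheta(i,t)$ be the sum of the increments below $(i,t)$ in its column and piece. Then $|\vartheta|\le U_1:=2U(N+1)$. Define

$$\bar u=3U_1\big[B((2N+1)\nu+\zeta)+\iota\big]+\vartheta.$$

Put $\bar u=0$ to the left of these stripes and $\bar u=3U_1B(2N+1)(N+1)$ to their right.

The bracket is an integer, so $\bar u$ increases by at least $U_1\ge2U$ wherever the bracket increases. Hence $\bar u$ has the assigned vertical increments within pieces, and increments at least $2U$ between pieces. It is constant on each (Z)-cell. Along every other horizontal edge that meets the stripes, it increases by at least $2U$. We now restrict $\bar u$ to $Q$, setting it to zero elsewhere.

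*The data.* Call a pixel $v$ *selected* if $v+[0,L]\times[0,L']$ lies in one cell, or in two horizontally adjacent cells joined by (E). Also select the stencil position of each (T)-constraint. Define

$$f(v)=\begin{cases}(A\bar u)(v)-Uy(v),&v\in\Omega\text{ not selected},\\ (A\bar u)(v),&\text{otherwise}.\end{cases} \tag{8}$$

*Proof of (ii).* Put $w(i,t)=X_S(i)$ on each cell $S$, put $w=0$ outside the array, and let $u=\bar u+w$. The constraints and the bound $|w|\le U$ show that $u$ is the restriction to $Q$ of an admissible function. Here we use that $H$ is even, so edges between vertically adjacent cells have $t$ odd. Thus the second sum in (7) vanishes.

Outside $\Omega$, we have $Au-f=Aw=0$. At a selected pixel, either $Aw=0$ by (3), or $Aw$ has the sign of $y$ by (T). At an unselected pixel of $\Omega$ with $y=\pm1$, the residual $Aw+Uy$ has the sign of $y$.

The remaining case $y=0$ occurs only in (K3), when $L+1$ divides $i$. The stencil then lies in one stripe, and each of its rows contributes zero by (3). Hence the first sum in (7) also vanishes.

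*Proof of (i).* Put $w=u-\bar u$, and first suppose that $F(u)=F_0$. By (5) and (7), on $\Omega$ we have

$$y\,(Au-f)=|Au-f|,\qquad Du\ge0,\qquad D_2u=0\ \text{ if }\gamma>0\text{ and }t\text{ is even}. \tag{9}$$

In particular, $w$ is nondecreasing up each column of each cell.

Fix a cell $S$ and a column $i$ with $[i,i+L]$ in its stripe. Along this column, $y$ alternates in sign or vanishes. There are therefore rows $t_1\in\{0,1\}$ and $t_2\in\{L'+2,L'+3\}$ of $S$ with

$$(Aw)(i,t_1)\ge0\ge(Aw)(i,t_2).$$

By monotonicity and $K\ge0$, both values are zero, and

$$w(i+a,t_1+b)=w(i+a,t_2+b)\quad\text{for every tap }(a,b). \tag{10}$$

Every column of $S$ occurs here with $a=0$ or $a=L$. Thus $w$ agrees on the two middle rows and satisfies recurrence (3) there. In other words, $w=X_S$ on the middle rows. We now check the four types of constraint.

(E) For horizontal neighbors, the same argument gives the recurrence across their common side, so $X_S=X_{S'}$. For $S'$ above $S$, monotonicity gives $X_{S'}-X_S\ge0$ on the stripe. Recurrence (3) and $\kappa\ge0$ force this difference to vanish.

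(Z) Here $D_1w\ge0$ inside $S$, so $X_S$ is nondecreasing on the stripe. If $[i-L,i+L]$ lies in the stripe, then

$$0=\sum_a\kappa_aX_S(i-L+a)\le X_S(i)\le\sum_a\kappa_aX_S(i+a)=0.$$

Since $B\ge3L$, this gives $L$ consecutive zeros, and $X_S=0$.

(I) Sum the inequalities $D_2u\ge0$ along column $i$ between the middle rows of the two cells.

(T) In (K2), both bottom corners are taps. If $\sigma_0=-1$, then $t_1=0$, and (10) gives $w=X_S$ on row 0. If $\sigma_0=1$, it gives this on row 1. Then $\gamma>0$, so (9) extends the equality to row 0. The upper taps of the corner stencil lie on row 0 and therefore read the values $X_S$ exactly.

The lower taps lie on row $H-L'$ of their cells, where $w\ge X_S$. If $y=-1$ at the corner stencil, then $Aw\le0$ implies (T). If $L'$ is even, then $g_K=1$ and we are in this case.

So $y=1$ requires that $L'$ is odd and $\sigma_0=1$. Then $t_2=H-L'-1$ is even, and (10) and (9) give $w=X_S$ on row $H-L'$. Again (T) follows.

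Each deduction above uses conditions (9) in at most four neighboring cells. Regard $\beta$ as one more unknown. Then only finitely many homogeneous linear systems occur, up to translation. For a general $u$, each condition in (9) is violated by at most $C$ times its summand in (7). Apply Lemma 2.1 to each local system and add the estimates. Every summand is used a bounded number of times, which proves (i). ∎

A *tile* is a rectangular cell system with a distinguished stripe, called its *head*. Number the first column of the head 0, and call $X_S(0)$ the *value* of a cell. A tile has ten terminal cells: one on the left, one on the right, four on the top and four on the bottom. The first top and bottom terminals lie in the head.

A tile *realizes* a relation if an assignment to its terminals extends to a solution exactly when their values satisfy the relation and the right terminal is a multiple of $h$.

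**Lemma 3.3** Every system of homogeneous equations in the ten values with coefficients $0,\pm1$ is realized by a tile. So is the inequality "left value $\le\beta$". These tiles can have a common size, a common head and matching terminal positions. Their width $W$, counted in cells, can be chosen so that $\omega:=h(WB)\ne0$.

**Proof.** *Drawing.* Consider a finite plane network of variables in $V$, with its terminals on the outer face. The variables may be attached to three kinds of sites:

- zero sites;
- comparisons $X(a)\le X'(a)+\beta$ with $0\le a\le L$;
- in (K2), constraints (T) on the left edge of the head or of the next stripe.

Surround the sites by small disjoint discs. An orientation-preserving homeomorphism of the enclosing rectangle, fixed on its boundary, moves these discs onto one vertical line. The variables become disjoint trees, which may be taken polygonal. On a sufficiently fine array they become disjoint connected sets of cells, within which we impose (E). Each zero site becomes a (Z)-cell attached from the side. Thus every such network can be drawn as a tile.

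Two opposite comparisons give $X(a)=X'(a)$. By taking $X'=0$, we can also impose $X(a)=0$. In particular, we can require the right terminal to be a multiple of $h$.

*Addition in (K1) and (K3).* Choose $0<m<L$ with $\kappa_m>0$. Take auxiliary variables $X,X',X''$ that vanish at all $a\ne m$ with $0<a<L$. Impose

$$X'(L)=0,\qquad X''(m)=0,\qquad X'(m)=X(m),\qquad X''(L)=X(L).$$

By (3), this gives $X(0)=X'(0)+X''(0)$, with $X'(0)$ and $X''(0)$ arbitrary. Attach three external variables by equalities in column 0. We obtain a plane network for $z=x+x'$.

*Addition in (K2).* Now $X(i+L)=-(\kappa_0/\kappa_L)X(i)$. Set the variable at the fourth tap, if there is one, to zero. Constraint (T) then reads

$$\alpha_1x_1+\alpha_2x_2+\alpha_3x_3\ge0$$

in the values of three variables, with all $\alpha_k\ne0$. Moving the corner by one stripe multiplies this form by $(-\kappa_0/\kappa_L)^3<0$. So the reverse inequality is also available.

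Setting one variable to zero and using both inequalities gives plane networks for $\alpha_1x+\alpha_2x_2=0$ and $\alpha_1x'+\alpha_3x_3=0$. Substitution gives plane networks for $z\ge x+x'$ and for $z\le x+x'$. Both are symmetric in $x,x'$, so the cyclic order of their terminals does not matter.

*Crossing.* We cross two wires through their sum, a device familiar from planar reductions [16,17]. Place $x_1,x_2,x_3,x_4$ in cyclic order around $z$, and impose

$$x_1+x_2\le z,\qquad x_2+x_3\ge z,\qquad x_3+x_4\le z,\qquad x_4+x_1\ge z.$$

In (K1) and (K3), use equalities instead. Adding opposite conditions shows that all four are equalities in any case. Thus the network imposes exactly $x_1=x_3$ and $x_2=x_4$.

With crossings, planarity is no longer a restriction. Addition and zero then express all the required systems. The inequality is a single comparison with a zero variable.

There are finitely many networks, so one array size serves for all of them, and we may enlarge it to the right. The shift by $B$ is invertible on $V$. Hence $W\mapsto h(WB)$ satisfies a linear recurrence that can be solved backward. Since $h(0)=1$, this sequence cannot vanish for all large $W$. ∎

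**Theorem 3.1** Let $(K,\lambda)$ satisfy (K). Let $G\in\{0,\pm1\}^{m\times d}$, $n=\max\{m,d\}$ and $\|b\|_\infty\le n$, and suppose that

$$P=\{x:Gx\le b\}\subseteq[-1,1]^d.$$

In $O(n^2)$ arithmetic operations one can construct an image $f$ of side $O(n)$ with $\|f\|_\infty=O(n^4)$, pixels $v_j$, and numbers $c_j,F_0$ with the following properties. Write $x_j(u)=u(v_j)-c_j$.

(i) For every image $u$, we have $F(u)\ge F_0$ and

$$\|(Gx(u)-b)_+\|_\infty\le C\,(F(u)-F_0). \tag{11}$$

(ii) $P$ is nonempty if and only if $\min F=F_0$. In that case, $P=\{x(u):u\in\arg\min F\}$.

(iii) Only $f$ and $F_0$ depend on $b$. If $b'$ gives $f'$, then $\|f-f'\|_\infty\le\|b-b'\|_1$.

**Proof.** Join the matching terminals of adjacent tiles by (E). A vertical connection preserves the value. A horizontal connection multiplies it by $\omega$. Write $\omega=\omega_1/\omega_2$, with integers $\omega_1\ne0$ and $\omega_2>0$.

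For each entry $G_{ij}$, form a vertical stack of tiles whose four channels carry values $(x,a,z,e)$.

- The bottom tile passes $x$ upward. It sets $a=\text{left value}+G_{ij}x$, $z=\text{right value}$ and $e=0$.
- The next $\omega_2$ tiles pass $x,a,z$ upward, and each adds $a$ to $e$.
- The next $|\omega_1|$ tiles pass $x,a,z$ upward, and each subtracts $\operatorname{sign}(\omega_1)z$ from $e$.
- The top tile passes $x$ upward and requires $e=0$.

The stack has bounded size and enforces $\omega z=a$. Its right neighbor therefore receives the value $\text{left value}+G_{ij}x$.

Arrange the stacks in $m$ rows and $d$ columns, omitting the left value in the first column. End row $i$ with the tile "left value $\le b_i$". Column $j$ carries one number $x_j$, and row $i$ enforces $(Gx)_i\le b_i$. After padding with unconstrained cells, we have a square array with $N=O(n)$.

For $x\in P$, all terminal values are $O(n)$. By Lemma 2.1, applied to each tile, $x$ extends to a solution bounded by some $U=O(n)$ that does not depend on $b$. Apply Lemma 3.2 with this $U$. Take a head terminal carrying $x_j$, let $v_j$ be the first pixel of its lower middle row, and put $c_j=\bar u(v_j)$.

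By Lemmas 3.2(i) and 2.1, the errors in the relations of all stacks, connections and final tiles sum to at most $C(F(u)-F_0)$. To bound $(Gx(u)-b)_i$, add the errors along row $i$ and along each column from $v_j$ to that row. Each error occurs at most once, with coefficient of modulus at most 1. This proves (11).

By Lemma 3.2(ii), every $x\in P$ equals $x(u)$ for some $u$ with $F(u)=F_0$. The polyhedral function $F$ attains its minimum, so (ii) follows.

Finally, $b$ enters $\bar u$ only through $\vartheta$, and only in the last column of tiles. Hence (iii) follows from (8). ∎

**Corollary 3.1** Let $(K,\lambda)$ satisfy (K).

(i) Every nonempty rational polytope is a translate of a coordinate projection of $\arg\min F$, for some rational image $f$.

(ii) Let $\alpha\ge1$. Suppose that (1) can be solved to objective error $\varepsilon$, for images of $\mathcal N$ pixels with $q$-bit entries, in time $\mathcal N^\alpha\operatorname{poly}(q,\log(\mathcal N/\varepsilon))$. Consider a feasible system of $n$ inequalities on $[-1,1]^n$ whose data are $q$-bit binary fractions in $(-1,1)$. Then it can be solved up to violation $\varepsilon$ in time $n^{2\alpha}\operatorname{poly}(q,\log(n/\varepsilon))$.

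**Proof.** For the system in (ii), put $x_{j,0}=x_j$ and introduce the equations

$$x_{j,k}=x'_{j,k},\qquad x_{j,k-1}=x_{j,k}+x'_{j,k},\qquad 1\le k\le q.$$

They force $x_{j,k}=2^{-k}x_j$. Expand the coefficients in binary and include the bounds $|x_j|\le1$. This gives a system for Theorem 3.1 with $O(nq)$ rows and columns, and hence an image of $O(n^2q^2)$ pixels.

If the new system is violated by at most $\eta$, then $|x_{j,k}-2^{-k}x_j|\le2\eta$. So the original system is violated by at most $(1+2nq)\eta$. Now (11) proves (ii).

For (i), shrink the polytope into the cube by an integer factor. Clear the denominators of its inequalities and divide by a power of two. Apply the same expansion and Theorem 3.1(ii). Multiplying $f$ by the integer factor multiplies its minimizers by that factor. ∎

In particular, an almost-linear-time, high-accuracy solver for a single such pair $(K,\lambda)$ would give one for dense linear programs with bounded variables. For comparison, the method of [18] takes at least matrix multiplication time.

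**Theorem 3.2** Assume periodic boundary conditions.

(i) If $K$ has at least three taps, Corollary 3.1 holds for every $\lambda>1/2$.

(ii) If $K$ has at most two taps, Corollary 3.1(i) fails for every $\lambda>0$. The dual of (1) is a generalized flow problem, in the sense that each of its bounded variables occurs in at most two equations.

(iii) If $K$ has one tap or two equal taps, (1) reduces to one minimum-cost flow with $O(\mathcal N)$ edges, where $\mathcal N$ is the number of pixels. For fixed rational $\lambda$ and polynomially bounded integer data, an exact minimizer can be found with high probability in time $\mathcal N^{1+o(1)}$.

**Proof.** Part (i) follows from the observation after Definition 2.2.

For (ii), the dual maximizes $-\langle f,y\rangle$ subject to (4) and $|y|,|p|\le1$. It has the stated form. By complementary slackness, $\arg\min F$ is described by linear inequalities in at most two variables each.

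Any such inequality $\alpha x+\alpha'x'\le\beta$ is preserved by the coordinatewise median of three solutions. Indeed, for two of the three solutions $\alpha x$ is at least its median, and the same holds for $\alpha'x'$. One solution therefore has both properties.

Thus $\arg\min F$ is closed under medians, and so are its translated coordinate projections. The triangle with vertices $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ is not, since the median of its vertices is the origin.

For (iii), we use the doubling technique of [14]. Each data term has the form $\frac12|u_a+u_b-2f_v|$, with $a=b$ for one tap. Define

$$\widetilde F(u^+,u^-)=\frac14\sum_v\big(|u^+_a-u^-_b-2f_v|+|u^+_b-u^-_a-2f_v|\big)+\frac\lambda2\big(\|Du^+\|_1+\|Du^-\|_1\big).$$

Then $\widetilde F(u,-u)=F(u)$ and $F((u^+-u^-)/2)\le\widetilde F(u^+,u^-)$. So it suffices to minimize $\widetilde F$, which is the dual of a minimum-cost circulation problem.

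By [19], a minimum-cost flow with $E$ edges and polynomially bounded integer data is computed with high probability in time $E^{1+o(1)}$. Optimal potentials are shortest-path distances in the residual graph. For such data these are computed with high probability in time $E\operatorname{polylog}E$, even with negative weights [20]. ∎

**Remark 3.1** For general kernels, some lower bound on $\lambda$ is necessary. This is an exact penalty effect of the kind described in [21]. Assume periodic boundaries and $\|Az\|_1\ge\eta\|z\|_1$ for all $z$, with $\eta>0$. Since $\|Dz\|_1\le4\|z\|_1$,

$$F(A^{-1}f+z)\ge F(A^{-1}f)+(\eta-4\lambda)\|z\|_1.$$

Hence $A^{-1}f$ is the unique minimizer when $\lambda<\eta/4$.

For example, take the five-point kernel with central weight $1-\theta$ and four neighboring weights $\theta/4$, where $0<\theta<1/2$ is rational. For its $k$-fold convolution we may take $\eta=(1-2\theta)^k=|\widehat K(\pi,\pi)|$. Problem (1) is then plain deconvolution for $\lambda<\eta/4$, and it is universal for $\lambda>\eta/2$. So the threshold in (K1) is sharp up to a factor of two for this family.

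## 4. An example for the double primal-dual algorithm

In this section, we use Theorem 3.1 to obtain an unconditional lower bound on the number of iterations. Write (1) as a saddle point problem with

$$\mathcal L(u,y)=\lambda\|Du\|_1-\langle y,Au-f\rangle,\qquad \|y\|_\infty\le1.$$

With both extrapolations in use and no proximal errors, the iteration of [4] is

$$\begin{aligned}u^{k+1}&=\arg\min_u\Big\{\mathcal L(u,2y^k-y^{k-1})+\frac r2\|u-u^k\|^2\Big\},\\ y^{k+1}&=\arg\max_{\|y\|_\infty\le1}\Big\{\mathcal L(2u^k-u^{k-1},y)-\frac s2\|y-y^k\|^2\Big\},\end{aligned} \tag{12}$$

where $r,s>\|A\|^2+1$. We start from $u^0=u^{-1}=f$ and $y^0=y^{-1}=0$.

**Theorem 4.1** Let $(K,\lambda)$ satisfy (K). For every $n$ there are images $f,f'$ of side $O(n)$, with entries $O(n^4)$, and a pixel $v$, with the following properties.

(i) We have $\|f-f'\|_\infty\le2^{2-n}$, but every minimizer for $f$ differs at $v$ by exactly 1 from every minimizer for $f'$.

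(ii) Run (12) on both images with the same $r,s$. For each $1\le N\le c\,2^n/n$, in at least one run $u^N(v)$ differs by at least $1/4$ from its value in every minimizer. The same holds for the ergodic average.

**Proof.** Apply Theorem 3.1 to

$$x_1=\xi,\qquad x'_j=x_j,\qquad x_{j+1}=x_j+x'_j\quad(1\le j<n),$$

with $\xi=0$ and with $\xi=2^{1-n}$. Then $x_n$ equals 0 and 1, respectively. Parts (ii) and (iii) of that theorem give (i), with $v$ the pixel that represents $x_n$.

To prove (ii), we apply the energy of Malitsky and Tam [22] to the difference of the two runs. Put

$$d^k=\big(\sqrt r\,(u^k-u'^k),\ \sqrt s\,(y^k-y'^k)\big),\qquad \Delta^k=d^k-d^{k-1},\qquad e=\big(0,(f-f')/\sqrt s\big).$$

The operator $J(u,y)=(-A^Ty,Au)/\sqrt{rs}$ is skew-symmetric, and $\|J\|\le1/2$. Monotonicity of the subdifferentials in (12) gives

$$\langle\Delta^{k+1}+J(\Delta^k-\Delta^{k+1}),d^{k+1}\rangle\le\langle e,d^{k+1}\rangle.$$

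Let $E_k=\frac12\|d^k\|^2-\langle J\Delta^k,d^k\rangle+\frac14\|\Delta^k\|^2$. Then $E_k\ge\frac14\|d^k\|^2$, and

$$E_{k+1}-E_k\le\langle e,d^{k+1}\rangle-\langle J\Delta^k,\Delta^{k+1}\rangle-\tfrac14\|\Delta^k\|^2-\tfrac14\|\Delta^{k+1}\|^2\le\|e\|\,\|d^{k+1}\|.$$

Summation yields $\max_{k\le N}\|d^k\|\le\sqrt2\,\|d^0\|+4N\|e\|$. Since $r,s>1$,

$$\max_{k\le N}\|u^k-u'^k\|\le6N\|f-f'\|\le CNn\,2^{-n}.$$

For $N\le c\,2^n/n$ the right side is at most $1/2$. The same bound holds for the averages, and (ii) follows from (i). ∎

This is consistent with the $O(1/N)$ gap estimates in [2,4]. Those estimates do not control the distance to the restored image, and exact proximal steps do not remove the difficulty.

## 5. Conclusion

We have classified anisotropic TV-L1 deblurring for nonnegative rational kernels of finite support. With at most two taps, the model has the structure of a generalized network. With three or more taps and $\lambda$ above an explicit threshold, it contains general linear programming, and the double primal-dual algorithm can be exponentially slow in recovering the image. The classification is complete for $\lambda>1/2$, and for every $\lambda>0$ in the case of uniform motion along an axis or a diagonal. For other kernels, the parameters covered by neither Definition 2.2 nor Remark 3.1 remain open.
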